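# FINITE LENGTH OF ALGORITHMS FOR FIXED POINT PROBLEMS, VARIATIONAL INEQUALITIES AND SPLIT EQUILIBRIUM PROBLEMS WITH DEFINABLE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an averaged self-mapping of a closed subset of $\mathbb R^d$ with a fixed point. We prove that if $T$ is semialgebraic, or more generally definable in an o-minimal structure, then its orbits have finite length and its residuals are $o(1/n)$, uniformly on bounded sets. No objective function is assumed. Without definability, the exponent in the classical rate $o(n^{-1/2})$ cannot be improved, even in the plane. If a definable $T$ also satisfies a Hölder error bound with exponent $\gamma\in(0,1)$, each orbit converges at the rate $O(n^{-\gamma/(1-\gamma)})$. This doubles the known exponent and is optimal. Finite length also holds for hybrid proximal extragradient methods, with steps bounded away from $0$ and $\infty$, for any definable maximal monotone operator on $\mathbb R^d$ with a zero. We apply the results to Douglas–Rachford splitting, the extragradient method and a common solution problem studied by Jeong.

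*Mathematics Subject Classification:* 47H09, 47H05, 47J25, 49J40, 03C64.

*Key words and phrases:* averaged mapping; equilibrium problem; variational inequality; o-minimal structure; finite length.

## 1. Introduction

Let $C$ and $K$ be nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$. We write $\mathrm{Fix}(T)$ for the fixed point set of a mapping $T$ and call $\|x-Tx\|$ the *residual* at $x$. A sequence $\{x_n\}$ has *finite length* if $\sum_n\|x_{n+1}-x_n\|<\infty$.

Given bifunctions $F_1,F_2:C\times C\to\mathbb R$ and $\gamma_i$-inverse strongly monotone mappings $B_i:C\to H_1$, Ceng and Yao [10] studied the problem of finding $(x^*,y^*)\in C\times C$ with

$$\begin{cases}F_1(x^*,x)+\langle B_1y^*+\mu_1^{-1}(x^*-y^*),x-x^*\rangle\ge0,&\forall x\in C,\\ F_2(y^*,y)+\langle B_2x^*+\mu_2^{-1}(y^*-x^*),y-y^*\rangle\ge0,&\forall y\in C.\end{cases}\tag{1.1}$$

For $F_1=F_2=0$ this is a system of variational inequalities. Given a bifunction $\Theta$ on $K$ and a bounded linear operator $A:H_1\to H_2$, the split equilibrium problem asks for $x^*\in C$ with

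$$Ax^*\in K,\qquad\Theta(Ax^*,y)\ge0,\quad\forall y\in K.\tag{1.2}$$

Let $T_1,\dots,T_N:C\to C$ be nonexpansive. Denote by $\Gamma$ the set of their common fixed points $x^*$ that solve (1.2) and, for some $y^*$, (1.1). With the resolvents of Lemma 2.2, put

$$\begin{aligned}U&=I+\delta A^*(T_r^\Theta-I)A,\qquad Q=T_{\mu_1}^{F_1}(I-\mu_1B_1)T_{\mu_2}^{F_2}(I-\mu_2B_2),\\ W&=((1-\sigma_N)I+\sigma_NT_N)\cdots((1-\sigma_1)I+\sigma_1T_1)\,QP_CU,\end{aligned}\tag{1.3}$$

where $P_C$ is the metric projection, $r,\delta>0$, $\delta\|A\|^2<1$, $\mu_i\in(0,2\gamma_i)$ and $\sigma_i\in(0,1)$. Jeong obtained the following result, allowing also slowly varying $r$ and $\sigma_i$.

**Theorem 1.1** [16]. *Let the bifunctions satisfy Assumption 2.1, let $\Theta$ be upper semicontinuous in its first variable, and let $\Gamma\ne\emptyset$. Let $F$ be strongly monotone and Lipschitzian, $V$ Lipschitzian, and $\mu,\rho>0$ suitably small. If $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\beta_n$ stays in a compact subset of $(0,1)$, then*

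$$x_{n+1}=\alpha_n\rho Vx_n+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)Wx_n\tag{1.4}$$

*converges strongly to the point $x^*\in\Gamma$ satisfying $\langle(\mu F-\rho V)x^*,x-x^*\rangle\ge0$ for all $x\in\Gamma$.*

Such theorems leave open how fast the methods are. In Euclidean spaces the terms containing $\alpha_n$ serve only to select the limit, and the core of (1.4) is the iteration of an averaged mapping. The proximal point, forward–backward and Douglas–Rachford methods have the same form.

For an averaged mapping with a fixed point, the general theory gives square-summable steps and residuals $o(n^{-1/2})$. Davis and Yin [13] showed that this exponent is sharp for Douglas–Rachford splitting in Hilbert space. Halpern's anchored iteration has residuals $O(1/n)$ [18], which is optimal in the worst case [21]. Residuals $o(1/n)$ are known for products of linear orthogonal projections; see [2, 22].

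More is known for minimization. Łojasiewicz [19] and Kurdyka [17] proved that bounded gradient trajectories of analytic and of definable functions have finite length. This is the basis of the convergence theory of descent methods in [1]. Böhm and Daniilidis [6] proved finite length for the convex proximal gradient method in $\mathbb R^d$. These arguments use an objective function that decreases along the iterates. A monotone variational inequality need not come from such a function, and even cycles of three projections have no variational characterization [3].

For general averaged mappings, the closest result known to us is due to Borwein, Li and Tam.

**Theorem 1.2** [8]. *Let $T:\mathbb R^d\to\mathbb R^d$ be averaged with a fixed point. Suppose that*

$$\operatorname{dist}(x,\mathrm{Fix}(T))\le c\|x-Tx\|^\gamma\tag{1.5}$$

*on a ball containing the orbit $x_n=T^nx_0$, where $\gamma\in(0,1)$. Then the limit $x^*$ satisfies $\|x_n-x^*\|=O(n^{-\gamma/(2(1-\gamma))})$.*

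If $T$ is semialgebraic, the Łojasiewicz inequality gives (1.5) on each ball, but $\gamma$ may be arbitrarily small. The residual bound that follows from Theorem 1.2 is $O(n^{-1/(2(1-\gamma))})$, which is summable only for $\gamma>1/2$.

In this paper we prove a counterpart of the Łojasiewicz–Kurdyka theorem that needs no objective function. *Every definable averaged self-mapping of a closed subset of $\mathbb R^d$ with a fixed point has orbits of finite length and residuals $o(1/n)$.* For such mappings we also double the exponent in Theorem 1.2. We then extend finite length to extragradient-type methods, which need not be nonexpansive. The constants depend on the mapping, so the results do not conflict with worst-case lower bounds.

The proof rests on three observations. A long orbit in a small region must contain almost undamped rotations. Monotonicity prevents such rotations from changing their period over a short distance. Finally, definability arranges the least damped rotations along curves of finite length.

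## 2. Preliminaries

From now on all spaces are Euclidean, and $\|\cdot\|_1$ is the $\ell^1$ norm. We write $\operatorname{Var}(f;J)$ for the total variation of $f$ on an interval $J$. If the coordinates of $f$ are monotone, then $\operatorname{Var}(f;[s,t])\le\|f(t)-f(s)\|_1$. A number is *dyadic* if it belongs to $\{1,2,4,\dots\}$.

**Definition 2.1.** For $T:C\to\mathbb R^d$ with $C\subseteq\mathbb R^d$, put

$$G=I-T,\qquad q(x,y)=\langle Gx-Gy,x-y\rangle .$$

The mapping $T$ is *$\alpha$-averaged*, where $\alpha\in(0,1)$, if $I-G/\alpha$ is nonexpansive. Equivalently,

$$\|Gx-Gy\|^2\le2\alpha\,q(x,y),\quad\forall x,y\in C.\tag{2.1}$$

In particular, $q\ge0$.

**Lemma 2.1.** *Let $T:C\to C$ be $\alpha$-averaged, $\vartheta=1/(2-2\alpha)$ and $x,y\in C$.*

(i) *$\|GT^kx\|$ is nonincreasing in $k$, and $\|T^kx-y\|\le\|x-y\|+k\|Gy\|$.*

(ii) *$\sum_{k\ge0}q(T^kx,T^ky)\le\vartheta\|x-y\|^2$. Hence $(k+1)\|GT^kx\|^2\le2\vartheta\|x-p\|^2$ for $p\in\mathrm{Fix}(T)$.*

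*Moreover, a composition of finitely many averaged mappings is averaged. If the factors have a common fixed point, its fixed points are exactly their common fixed points.*

*Proof.* By (2.1), $\|Tx-Ty\|^2\le\|x-y\|^2-q(x,y)/\vartheta$. This gives nonexpansiveness, (i) and (ii). A mapping is averaged exactly when $\|Tx-Ty\|^2+c\|Gx-Gy\|^2\le\|x-y\|^2$ for some $c>0$. Adding these inequalities along a composition gives the last assertions. □

**Assumption 2.1.** The bifunction $F$, defined on a nonempty closed convex set $C$, satisfies $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. It is convex and lower semicontinuous in its second variable, and $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$ for $x,y,z\in C$.

**Lemma 2.2** [11]. *Under Assumption 2.1, for every $r>0$ and $x$ there is a unique $z=T_r^Fx\in C$ with $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is $\frac12$-averaged, and its fixed points are the points $z\in C$ with $F(z,\cdot)\ge0$ on $C$.*

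**Definition 2.2.** An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$ with the following properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and coordinate projections. Its members in $\mathbb R$ are finite unions of points and intervals.

We fix one such structure and call its members *definable*. A mapping, or a family of sets, is definable if its graph is.

The semialgebraic sets form such a structure. A larger one contains $\exp$, $\log$ and the restrictions of real analytic functions to compact boxes.

**Lemma 2.3** [14, 15].

(i) *A set described by a first-order formula involving definable sets and mappings is definable.*

(ii) *A definable family of nonempty sets has a definable selection.*

(iii) *Let $f(\xi,t)$ be a definable vector-valued function of a parameter $\xi$ and of $t$ in an interval. There is $N_0$ such that, for every $\xi$, at most $N_0$ points divide the interval into open pieces on which all coordinates of $f(\xi,\cdot)$ are continuous and monotone.*

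(iv) *If $f$ is semialgebraic and $f(a)\to0$ as $a\downarrow0$, then $f(a)=O(a^\gamma)$ for some $\gamma>0$.*

In the rest of this section $T:C\to C$ is $\alpha$-averaged; definability is not used. Put $\eta=1/(8d+8)$. Choose an integer $m\ge1$ and then $\varepsilon\in(0,\eta)$, both depending only on $d$, such that

$$\tau:=(m+3)\varepsilon+2^{-m}<\frac{\eta^2}{4d}.\tag{2.2}$$

Set $c_0=\varepsilon^2/4$.

**Definition 2.3.** Let $a,h>0$. An *$(a,h)$-vortex* in $X\subseteq C$ is a quadruple $Y=(y_1,y_2,y_3,y_4)\in X^4$ such that

$$\|Gy_i\|\le a,\qquad\|y_1-y_2\|\le ah,\qquad\|y_3-y_4\|\le ah,$$

$$|\langle Gy_1-Gy_2,y_3-y_4\rangle|\ge c_0a^2h.$$

Put

$$D(Y)=\sum_{i<j}q(y_i,y_j),\qquad\ell(Y)=\frac{a^3h^2}{D(Y)}.$$

Let $L_X(a,h)$ be the supremum of $\ell$ over the $(a,h)$-vortices in $X$, with $L_X(a,h)=0$ if there are none.

One may think of a rotation with speed $a$ and period about $h$. Then $\ell$ measures the distance travelled before the rotation is damped out. A vortex satisfies $\|Gy_1-Gy_2\|\ge c_0a$, so (2.1) gives

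$$D(Y)\ge c_0^2a^2/2,\qquad\ell(Y)\le2c_0^{-2}ah^2.\tag{2.3}$$

**Lemma 2.4.** *Let $x_k=T^kx_0$ and $n\ge1$, and suppose that $\|Gx_0\|\le a$ and $\|Gx_{n-1}\|>a/2$. Let $X\subseteq C$ contain $x_0,\dots,x_n$, and let $\Delta=\operatorname{diam}\{x_0,\dots,x_n\}$. Then*

$$na\le c_1\Big(\Delta+\sum_{h\text{ dyadic},\ h\le8\Delta/a}L_X(a,h)\Big),$$

*where $c_1$ depends only on $d$ and $\alpha$.*

*Proof.* Write $g_k=Gx_k=x_k-x_{k+1}$. Since $\Delta>a/2$, there is a dyadic $H=2^J$ with $4\Delta/a\le H\le8\Delta/a$. By Lemma 2.1,

$$\sum_{k\ge0}q(x_{k+i},x_{k+j})\le\vartheta a^2(i-j)^2,\qquad i,j\ge0.\tag{2.4}$$

For dyadic $h$ and $h\le k\le n-h$, say that the orbit *bends at $(k,h)$* if

$$\|x_{k-h}-2x_k+x_{k+h}\|>\varepsilon ah.$$

Let $m_h$ be the number of such $k$.

**Step 1.** $m_ha\le384\,\vartheta\varepsilon^{-2}L_X(a,h)$.

Suppose that the orbit bends at $(k,h)$, and put

$$\xi=(x_{k-h}-x_k)-(x_k-x_{k+h})=\sum_{s=0}^{h-1}(g_{k-h+s}-g_{k+s}).$$

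The $h$ numbers $\langle g_{k-h+s}-g_{k+s},\xi\rangle$ are at most $4a^2h$, and their sum exceeds $\varepsilon^2a^2h^2$. Hence at least $\varepsilon^2h/8$ of them are at least $\varepsilon^2a^2h/2$. For each corresponding $s$, one of

$$(x_{k-h+s},x_{k+s},x_{k-h},x_k),\qquad(x_{k-h+s},x_{k+s},x_k,x_{k+h})$$

is an $(a,h)$-vortex in $X$, and so has $D\ge a^3h^2/L_X(a,h)$.

For fixed $s$ and either type of quadruple, the sum of $D$ over $k$ is at most $6\vartheta a^2(2h)^2$ by (2.4). If $m_h>0$, summing over $s$ and the two types gives

$$m_h\cdot\frac{\varepsilon^2h}{8}\cdot\frac{a^3h^2}{L_X(a,h)}\le48\,\vartheta a^2h^3,$$

which is the claim.

**Step 2.** There is no integer $k\in[H,n-2H]$ such that, for every dyadic $h\le H$, the orbit bends neither at $(k,h)$ nor at $(k+h,h)$, and

$$q(x_k,x_{k+h})\le\varepsilon a^2h,\qquad q(x_k,x_{k-h})\le\varepsilon a^2h.\tag{2.5}$$

Suppose that $k$ is such an integer. Put $v_j=(x_k-x_{k+2^j})/(2^ja)$ for $0\le j\le J$. Then

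$$\|v_j\|\le1,\qquad\|v_0\|>\tfrac12,\qquad\|v_J\|\le\tfrac14,\qquad\|v_j-v_{j+1}\|\le\varepsilon/2.$$

The last inequality holds because there is no bend at $(k+2^j,2^j)$.

Let $h=2^j$, $y=x_{k\pm h}$ and $s\ge0$. From $q\ge0$ and (2.5),

$$\begin{aligned}\langle g_k-g_{k+s},x_k-y\rangle&=q(x_k,y)-q(x_{k+s},y)-\langle g_{k+s}-Gy,x_k-x_{k+s}\rangle\\&\le\varepsilon a^2h+2a^2s.\end{aligned}$$

We have $x_k-x_{k+h}=ahv_j$. Since there is no bend at $(k,h)$, the vector $x_k-x_{k-h}$ is within $\varepsilon ah$ of $-ahv_j$. The two choices of $y$ therefore give

$$a^{-1}|\langle g_k-g_{k+s},v_j\rangle|\le3\varepsilon+2s/h.$$

Averaging over $0\le s<2^i$, we obtain $|\langle v_0-v_i,v_j\rangle|\le3\varepsilon+2^{i-j}$. Replacing $i$ by $\max\{i-m,0\}$ changes $v_i$ by at most $m\varepsilon/2$. Hence

$$|\langle v_0-v_i,v_j\rangle|\le\tau,\qquad0\le i\le j\le J.\tag{2.6}$$

Set $j_0=0$. For $t=1,\dots,d+1$, let $j_t$ be the first index after $j_{t-1}$ for which $w_t:=v_{j_{t-1}}-v_{j_t}$ has norm at least $\eta$. Then $\|w_t\|\le2\eta$. These indices exist because $\|v_0-v_J\|>1/4=2\eta(d+1)$.

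By (2.6), $|\langle w_t,w_{t'}\rangle|\le4\tau$ for $t\ne t'$. By (2.2), the Gram matrix of $w_1,\dots,w_{d+1}$ is strictly diagonally dominant. These $d+1$ vectors in $\mathbb R^d$ are thus linearly independent, a contradiction.

**Step 3.** By (2.4), each inequality in (2.5) fails for at most $\vartheta h/\varepsilon$ values of $k$. Step 2 therefore gives

$$n-3H\le2\sum_{h\le H}m_h+4\vartheta H/\varepsilon.$$

Multiply by $a$, and use Step 1 and $aH\le8\Delta$. □

For a quadruple $Y$ with parameters $(a,h)$, define

$$P(Y)=\sum_iy_i,\qquad S(Y)=\sum_iGy_i,\qquad\pi(Y)=\Big(\frac{y_3-y_4}{ah},\frac{Gy_3-Gy_4}{a}\Big).$$

The next lemma is a discrete form of the classical fact behind Korn's inequality: a vector field with skew-symmetric derivative has a constant rate of rotation.

**Lemma 2.5.** *Let $\kappa\ge1$ and $a,h>0$. For each $t\in[h,2h]$, let $Y(t)$ be an $(a(t),t)$-vortex with $a/\kappa\le a(t)\le\kappa a$. Suppose that, along this family,*

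$$\operatorname{Var}\pi\le c_0/60,\qquad\operatorname{Var}S\le\kappa a,\qquad\operatorname{Var}P=V<\infty.$$

*Then $\ell(Y(t))\le c(\kappa)(ah+V)$ for some $t$, where $c(\kappa)$ depends only on $\kappa$ and $d$.*

*Proof.* For two quadruples $Y,Y'$, put

$$b(Y,Y')=\langle Gy_1-Gy_2,y_3'-y_4'\rangle+\langle y_1-y_2,Gy_3'-Gy_4'\rangle.$$

Expanding the inner products gives

$$b(Y,Y')=q(y_1,y_4')+q(y_2,y_3')-q(y_1,y_3')-q(y_2,y_4'),$$

$$\sum_{i,j=1}^4q(y_i,y_j')=\langle S(Y)-S(Y'),P(Y)-P(Y')\rangle+D(Y)+D(Y').$$

Since $q\ge0$, it follows that

$$|b(Y,Y')|\le\|S(Y)-S(Y')\|\,\|P(Y)-P(Y')\|+D(Y)+D(Y').\tag{2.7}$$

Divide $[h,2h]$ into $k=1+\lfloor72\kappa^3V/(c_0ah)\rfloor$ equal parts. On at least one part $[t,t']$, the increments of $\pi$, $S$ and $P$ have norms at most

$$\frac{c_0}{20k},\qquad\frac{3\kappa a}{k},\qquad\frac{3V}{k},$$

respectively. Write $Y=Y(t)$, $Y'=Y(t')$, $\pi(Y)=(u,v)$, $\pi(Y')=(u',v')$ and

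$$u^\circ=\frac{y_1-y_2}{a(t)t},\qquad v^\circ=\frac{Gy_1-Gy_2}{a(t)}.$$

Then $\|u^\circ\|\le1$, $\|v^\circ\|\le2$ and $|\langle v^\circ,u\rangle|\ge c_0$. Moreover,

$$\frac{b(Y,Y')}{a(t)a(t')t}-\frac{b(Y,Y)}{a(t)^2t}=\Big(\frac{t'}t-1\Big)\langle v^\circ,u\rangle+\frac{t'}t\langle v^\circ,u'-u\rangle+\langle u^\circ,v'-v\rangle.$$

The right side has absolute value at least $\frac{c_0}{2k}-5\cdot\frac{c_0}{20k}=\frac{c_0}{4k}$. Let $D^*=\max\{D(Y),D(Y')\}$. Applying (2.7) to both terms on the left, we get

$$\frac{c_0}{4k}\le\frac{\kappa^2}{a^2h}\Big(\frac{9\kappa aV}{k^2}+4D^*\Big)\le\frac{c_0}{8k}+\frac{4\kappa^2D^*}{a^2h}.$$

Thus $D^*\ge c_0a^2h/(32\kappa^2k)$, and one of $Y,Y'$ has $\ell\le128\kappa^5kah/c_0$. The definition of $k$ finishes the proof. □

## 3. Main results

**Theorem 3.1.** *Let $C\subseteq\mathbb R^d$ be closed, and let $T:C\to C$ be averaged and definable, with $\mathrm{Fix}(T)\ne\emptyset$. For a nonempty bounded set $B\subseteq C$, put*

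$$r_n=\sup_{x\in B}\|T^{n+1}x-T^nx\|.$$

(i) *We have $\sum_nr_n<\infty$ and $r_n=o(1/n)$. In particular, every orbit has finite length and converges to a fixed point.*

(ii) *If $T$ is semialgebraic, then $r_n=O(n^{-s})$ for some $s>1$.*

(iii) *Let $x_n=T^nx_0\to x^*$. Suppose that (1.5) holds for $x\in C$ near $x^*$, with $\gamma\in(0,1)$. Then*

$$\|x_{n+1}-x_n\|=O(n^{-1/(1-\gamma)}),\qquad\|x_n-x^*\|=O(n^{-\gamma/(1-\gamma)}).$$

*Proof.* Fix $p\in\mathrm{Fix}(T)$ and $R>0$. The set $B_R=\{x\in C:\|x-p\|\le R\}$ is compact and $T$-invariant. Let $\{Z_a\}_{a>0}$ be any definable family of nonempty compact subsets of $B_R$, increasing with $a$, such that

$$T(Z_a)\subseteq Z_a,\qquad\|Gx\|\le a\quad\text{for }x\in Z_a.$$

Fix a rational $\theta\in(0,1)$. A *gauge* is a definable nondecreasing function $\varphi$, defined for small $a>0$, with

$$\varphi(0+)=0,\qquad\varphi(a)=O(a^\theta+\operatorname{diam}Z_a).$$

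Sums and positive multiples of gauges are gauges.

Let $f(a)\in Z_a$ be a definable selection. Its coordinates are monotone near $0$, and $f(0+)$ belongs to every $Z_a$. Hence $\varphi_f(a)=\|f(a)-f(0+)\|_1$ is a gauge, and

$$\operatorname{Var}(f;[s,t])\le\varphi_f(t)-\varphi_f(s)\tag{3.1}$$

for small $0<s<t$.

In Steps 1–3 we find a gauge $\varphi$ and $\kappa>1$ such that, for all small $a$,

$$x\in Z_a,\quad n\ge1,\quad\|GT^{n-1}x\|>a/2\quad\Longrightarrow\quad na\le\varphi(\kappa a)-\varphi(a/\kappa).\tag{3.2}$$

**Step 1.** There are constants $M_0,\kappa_1$ and a gauge $\varphi_1$ such that, for all small $a$ and all $h\ge1$,

$$L_{Z_a}(a,h)\le M_0ah+\varphi_1(\kappa_1a)-\varphi_1(a/\kappa_1).\tag{3.3}$$

Put $\nu=(1-\theta)/2$, $\kappa_0=2^{2/\nu}$, $\kappa_1=8\sqrt d\,\kappa_0$ and $M_0=2\kappa_1c(\kappa_1)$, with $c(\cdot)$ from Lemma 2.5. Define

$$E(a)=\max\Big\{0,\ \sup_{h\ge1}\big(L_{Z_a}(a,h)-M_0ah\big)\Big\}.$$

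An $(a,h)$-vortex in $B_R$ satisfies $ah\le4R/c_0$. For fixed $a$, the pairs $(h,Y)$ with $h\ge1$ and $Y$ an $(a,h)$-vortex in $Z_a$ therefore form a compact set. By (2.3), $\ell$ is continuous on it. Thus $E$ is finite, and the supremum is attained when it is positive.

The function $E$ is definable, so near $0$ it is either identically zero or positive. Only the second case needs proof. By Lemma 2.3(ii), choose definably $h(a)\ge1$ and an $(a,h(a))$-vortex $Y(a)$ in $Z_a$ with

$$\ell(Y(a))=E(a)+M_0ah(a).$$

If $h(a)\le a^{-\nu}$ for all small $a$, then (2.3) gives $E(a)\le2c_0^{-2}a^\theta$. A multiple of $a^\theta$ then serves as $\varphi_1$.

Otherwise $h(a)>a^{-\nu}$ for all small $a$, by o-minimality. The definable function $a^{\nu/2}h(a)$ tends to infinity as $a\downarrow0$, so it is continuous and decreasing near $0$. Hence $h$ is continuous and strictly decreasing there, and

$$h(a/\kappa_0)\ge2h(a),\qquad h(\kappa_0a)\le h(a)/2.$$

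Since $E$ is monotone near $0$, we can choose an interval $J\subseteq[a/\kappa_0,\kappa_0a]$ with endpoint $a$ on which $E\ge E(a)$, and which $h$ maps bijectively onto $[h(a),2h(a)]$ or $[h(a)/2,h(a)]$.

Near $0$, the coordinates of $\pi(Y(\cdot))$ and $S(Y(\cdot))$ are monotone. Since $\pi$ is bounded, its variation on $J$ is at most $c_0/60$ for small $a$. Since $\|S\|\le4\kappa_0a$ on $J$, its variation there is at most $\kappa_1a$. Parametrize the family on $J$ by $h$ and apply Lemma 2.5. For some $a'\in J$ we obtain

$$E(a)+\frac{M_0ah(a)}{2\kappa_1}\le\ell(Y(a'))\le c(\kappa_1)\big(ah(a)+\operatorname{Var}(P;J)\big).$$

By the choice of $M_0$, this gives $E(a)\le c(\kappa_1)\operatorname{Var}(P;J)$. By (3.1), inequality (3.3) holds with $\varphi_1=c(\kappa_1)\sum_{i=1}^4\varphi_{y_i}$, where $y_i(a)$ are the entries of $Y(a)$.

**Step 2.** There is $c_2\ge1$ such that, for all small $a$ and all $x,n$ satisfying the hypothesis of (3.2),

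$$na\le c_2\big(\Delta+\varphi_1(\kappa_1a)-\varphi_1(a/\kappa_1)\big),\tag{3.4}$$

where $\Delta=\operatorname{diam}\{x,Tx,\dots,T^nx\}$.

Regard $a>0$, $x\in Z_a$ and $\Delta>0$ as free parameters, and put

$$X=\{y\in Z_a:\|y-x\|\le\Delta\}.$$

For $h>0$, select an $(a,h)$-vortex $Y(h)$ attaining $L_X(a,h)$, definably in $(a,x,\Delta,h)$. If there is no vortex, set $Y(h)=(x,x,x,x)$.

By Lemma 2.3(iii), at most $N_0$ points divide $(0,\infty)$ into pieces on which $L_X(a,\cdot)$ and all coordinates of $\pi,S,P$ are monotone. The number $N_0$ is independent of $(a,x,\Delta)$. On each piece,

$$\operatorname{Var}\pi\le6\sqrt d,\qquad\operatorname{Var}S\le8\sqrt d\,a,\qquad\operatorname{Var}P\le8\sqrt d\,\Delta.$$

Call a dyadic $h$ *regular* if $[h/2,2h]$ lies in one piece and $\operatorname{Var}(\pi;[h/2,2h])\le c_0/60$. The number of dyadic $h$ that are not regular is at most $3N_0+720(N_0+1)\sqrt d/c_0$.

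Let $h$ be regular with $L_X(a,h)>0$. On one of the intervals $[h/2,h]$ and $[h,2h]$ we have $L_X(a,\cdot)\ge L_X(a,h)$. Lemma 2.5 applies on that interval with $a(t)\equiv a$ and gives

$$L_X(a,h)\le c(8\sqrt d)\big(ah+\operatorname{Var}(P;[h/2,2h])\big).$$

The sum of the right side over the regular $h\le8\Delta/a$ is at most a fixed multiple of $\Delta$. For the boundedly many other dyadic $h\le8\Delta/a$, use $L_X\le L_{Z_a}$ and (3.3). Lemma 2.4 now gives (3.4).

**Step 3.** Implication (3.2) holds.

Put $\kappa_2=4c_2$. Select definably a point $f(a)\in Z_a$ farthest from $Z_{a/\kappa_2}$. Since $f(a/\kappa_2)\in Z_{a/\kappa_2}$, for every $x\in Z_a$ there is $y\in Z_{a/\kappa_2}$ with

$$\|x-y\|\le\|f(a)-f(a/\kappa_2)\|\le\varphi_f(a)-\varphi_f(a/\kappa_2).$$

As $\|Gy\|\le a/\kappa_2$, Lemma 2.1(i) gives $\Delta\le2\|x-y\|+2na/\kappa_2$. Substituting into (3.4) and absorbing $na/2$, we obtain (3.2) with

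$$\varphi=2c_2(\varphi_1+2\varphi_f)$$

and any fixed $\kappa\ge\max\{\kappa_1,\kappa_2\}$.

Take $\kappa=2^l$ with $l$ an integer. Choose $a_0$ so small that (3.2) holds for $a\le a_0$, and put

$$a_j=2^{-j}a_0,\qquad e_j=\varphi(\kappa a_j)-\varphi(a_j/\kappa).$$

By telescoping, $\sum_{j\ge0}e_j\le2l\varphi(\kappa a_0)<\infty$.

**Step 4.** Assertions (i) and (ii) hold.

We may assume $B=B_R$. Take $Z_a=\{x\in B_R:\|Gx\|\le a\}$. By (3.2) and Lemma 2.1(i),

$$\#\{n:a_j/2<\|GT^nx\|\le a_j\}\le e_j/a_j,\qquad x\in B_R.\tag{3.5}$$

The sequence $r_n$ decreases to $0$ by Lemma 2.1, and it satisfies the same counting bound. Indeed, let $n'$ and $n''$ be the first and last indices with $r_n\in(a_j/2,a_j]$. Choose $x$ attaining $r_{n''}$, and apply (3.2) to $T^{n'}x$. This gives $(n''-n'+1)a_j\le e_j$.

Consequently $\sum_{r_n\le a_0}r_n\le\sum_je_j<\infty$. A nonincreasing summable sequence is $o(1/n)$, so (i) follows.

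If $T$ is semialgebraic, carry out the proof in the structure of semialgebraic sets. By Lemma 2.3(iv), $e_j=O(a_j^\gamma)$ for some $\gamma\in(0,1)$. Whenever $r_n\in(a_j/2,a_j]$, we have

$$n\le O(1)+\sum_{i\le j}e_i/a_i=O(a_j^{\gamma-1}).\tag{3.6}$$

Thus $r_n=O(n^{-1/(1-\gamma)})$, which proves (ii).

**Step 5.** Assertion (iii) holds.

Take $p=x^*$, and choose $R$ so small that (1.5) holds on $B_R$. After discarding finitely many terms, the orbit lies in $B_R$. Define

$$\rho(a)=2\max\{\operatorname{dist}(x,\mathrm{Fix}(T)):x\in B_R,\ \|Gx\|\le a\},$$

$$Z_a=\{x\in B_R:\|Gx\|\le a,\ \|x-x^*\|\le\rho(a)\}.$$

This family has the required properties, and $\rho(a)\le2ca^\gamma$. Choose $\theta\ge\gamma$. Every gauge is then $O(a^\gamma)$, so $e_j=O(a_j^\gamma)$.

The distance from the orbit to any fixed point is nonincreasing. Hence

$$\|x_n-x^*\|\le2\operatorname{dist}(x_n,\mathrm{Fix}(T)).\tag{3.7}$$

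It follows that $x_n\in Z_a$ whenever $\|Gx_n\|\le a$. Thus (3.2) applies to this orbit, and the count (3.6) gives $\|Gx_n\|=O(n^{-1/(1-\gamma)})$. Inequalities (1.5) and (3.7) give the second estimate. □

We next consider the hybrid proximal extragradient scheme of Solodov and Svaiter [23]. It allows variable steps and relative errors, and the errors need not be chosen definably.

**Theorem 3.2.** *Let $M$ be a definable maximal monotone operator on $\mathbb R^d$ with a zero. Let $\sigma\in[0,1)$ and $0<\lambda_-\le\lambda_n\le\lambda_+<\infty$. Suppose that $x_n,y_n,g_n\in\mathbb R^d$ and $\varepsilon_n\ge0$ satisfy*

$$\begin{cases}x_{n+1}=x_n-\lambda_ng_n,\\ \langle g_n-w,y_n-z\rangle\ge-\varepsilon_n\quad\text{whenever }w\in Mz,\\ \|x_{n+1}-y_n\|^2+2\lambda_n\varepsilon_n\le\sigma^2\|x_n-y_n\|^2.\end{cases}\tag{3.8}$$

*Then $\sum_n\|x_n-y_n\|<\infty$. The sequence $\{x_n\}$ has finite length and converges to a zero of $M$.*

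*Proof.* The resolvent $T=(I+M)^{-1}$ is a definable $\frac12$-averaged mapping of $\mathbb R^d$, and its fixed points are the zeros of $M$ [4]. Put $G=I-T$ and $d_n=\|x_n-y_n\|$. By (3.8),

$$\|x_{n+1}-x_n\|\le2d_n,\qquad\|g_n\|\le2d_n/\lambda_-,\qquad\varepsilon_n\le d_n^2/(2\lambda_-).$$

The constants $c_3,\dots,c_7>0$ below depend only on $\sigma,\lambda_-,\lambda_+$. We use the identity

$$\|u'\|^2-\|u\|^2=\|u'-v\|^2-\|u-v\|^2-2\langle u-u',v\rangle.\tag{3.9}$$

**Step 1.** The sequence is bounded, $d_n\to0$, and $\|Gx_n\|\le c_3d_n$.

Let $0\in Mp$. Apply (3.9) with $u=x_n-p$, $u'=x_{n+1}-p$ and $v=y_n-p$. By (3.8),

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-(1-\sigma^2)d_n^2.$$

Thus $d_n\to0$, and the sequence lies in a ball $B_R$ about $p$. Taking $z=Tx_n$ and $w=Gx_n$ in (3.8) gives

$$\|w\|^2\le\varepsilon_n+(\|g_n\|+d_n)\|w\|+\|g_n\|d_n,$$

which implies $\|w\|\le c_3d_n$.

**Step 2.** For every $n_0$,

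$$\sum_{n\ge n_0}d_n^2\le c_4\sum_{k\ge0}\|GT^kx_{n_0}\|^2.\tag{3.10}$$

Let $z_k=T^kx_{n_0}$ and $w_k=z_k-z_{k+1}\in Mz_{k+1}$. Let $z(t)$ be the piecewise linear curve with $z(k)=z_k$. For $n\ge n_0$, put

$$t_n=\sum_{i=n_0}^{n-1}\lambda_i,\qquad\zeta_n=z(t_n),\qquad b_n=\|w_{\lfloor t_n\rfloor}\|.$$

If $t\in[t_n,t_{n+1})$ and $k=\lfloor t\rfloor$, then $\|w_k\|\le b_n$ and $\|z_{k+1}-\zeta_n\|\le(\lambda_++1)b_n$. Hence (3.8) gives

$$\langle g_n-w_k,y_n-\zeta_n\rangle\ge-\varepsilon_n-(\lambda_++1)b_n(\|g_n\|+b_n).$$

Set $u_n=x_n-\zeta_n$ and integrate over $t\in[t_n,t_{n+1})$. We get

$$\langle u_n-u_{n+1},y_n-\zeta_n\rangle\ge-\lambda_n\varepsilon_n-c_5b_n(d_n+b_n).$$

Apply (3.9) with $v=y_n-\zeta_n$. Here $u_n-v=x_n-y_n$, and $u_{n+1}-v$ differs from $x_{n+1}-y_n$ by at most $\lambda_+b_n$. Therefore

$$\begin{aligned}\|u_{n+1}\|^2-\|u_n\|^2&\le-(1-\sigma^2)d_n^2+c_6b_n(d_n+b_n)\\&\le-\tfrac12(1-\sigma^2)d_n^2+c_7b_n^2.\end{aligned}$$

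We have $u_{n_0}=0$, and each integer equals $\lfloor t_n\rfloor$ for at most $1+1/\lambda_-$ indices $n$. Summation gives (3.10).

**Step 3.** $\sum_nd_n<\infty$.

Take $a_j,e_j$ from (3.5), and let $I_j=\{n:a_j/2<c_3d_n\le a_j\}$. If $I_j\ne\emptyset$, put $n_0=\min I_j$. Then $\|Gx_{n_0}\|\le a_j$, so (3.10) and (3.5) give

$$\sum_{n\in I_j}d_n\le\frac{2c_3}{a_j}\sum_{n\ge n_0}d_n^2\le\frac{2c_3c_4}{a_j}\sum_{i\ge j}a_ie_i=2c_3c_4\sum_{i\ge j}2^{j-i}e_i.$$

The sum over $j$ is at most $4c_3c_4\sum_ie_i<\infty$. Only finitely many $n$ have $c_3d_n>a_0$. Hence $\sum d_n<\infty$, and $\{x_n\}$ has finite length. Its limit is a fixed point of $T$ by Step 1. □

**Corollary 3.1.** *Let $H_1,H_2$ be Euclidean, and let $W$ be given by (1.3). Suppose that the bifunctions satisfy Assumption 2.1, that $C,K,F_1,F_2,\Theta,B_1,B_2,T_1,\dots,T_N$ are definable, and that $\Gamma\ne\emptyset$. Let*

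$$x_{n+1}=\beta_nx_n+(1-\beta_n)Wx_n,\qquad\beta_n\ge0,\quad\sup_n\beta_n<1.$$

*Then $\{x_n\}$ has finite length, converges to a point of $\Gamma$, and satisfies $\|x_n-Wx_n\|=o(1/n)$. If the data are semialgebraic and $\beta_n$ is constant, the residual is $O(n^{-s})$ for some $s>1$.*

*Proof.* By Lemmas 2.1–2.3, the factors in (1.3) are averaged and definable. Hence $W$ is a definable $\alpha$-averaged mapping of $H_1$ for some $\alpha$.

The fixed points of $Q$ are the first components of solutions of (1.1). For $p\in\Gamma$ we have

$$\langle x-Ux,x-p\rangle\ge\delta\|(I-T_r^\Theta)Ax\|^2,$$

so $Ux=x$ exactly when $T_r^\Theta Ax=Ax$. Lemma 2.1 now gives $\mathrm{Fix}(W)=\Gamma$.

The operator $M=I-W$ is continuous and monotone, hence maximal monotone. By (2.1),

$$\langle Mx_n-Mz,x_{n+1}-z\rangle\ge-\tfrac\alpha2\|x_{n+1}-x_n\|^2.$$

Thus (3.8) holds with $y_n=x_{n+1}$, $g_n=Mx_n$, $\lambda_n=1-\beta_n$, $\varepsilon_n=\frac\alpha2\|x_{n+1}-x_n\|^2$ and $\sigma^2=\alpha$. Theorem 3.2 gives convergence and summability of the steps, hence of the residuals. The residuals are nonincreasing, because

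$$\|x_{n+1}-Wx_{n+1}\|\le\|x_{n+1}-Wx_n\|+\|x_n-x_{n+1}\|=\|x_n-Wx_n\|.$$

They are therefore $o(1/n)$. The last assertion is Theorem 3.1(ii). □

**Corollary 3.2.** (i) *Let $M_1,M_2$ be definable maximal monotone operators on $\mathbb R^d$ whose sum has a zero, and let $J_i=(I+M_i)^{-1}$. The Douglas–Rachford sequence*

$$x_{n+1}=x_n-J_1x_n+J_2(2J_1x_n-x_n)$$

*has finite length and steps $o(1/n)$. For semialgebraic operators, its steps are $O(n^{-s})$ for some $s>1$.*

(ii) *Let $C\subseteq\mathbb R^d$ be closed and convex, with normal cone $N_C$. Let $\Phi:C\to\mathbb R^d$ be definable, monotone and $L$-Lipschitzian, and suppose that $M=\Phi+N_C$ has a zero. Let $x_0\in C$, and let $\lambda_n$ stay in a compact subset of $(0,1/L)$. Then the extragradient sequence $\{x_n\}$ defined by*

$$y_n=P_C(x_n-\lambda_n\Phi x_n),\qquad x_{n+1}=P_C(x_n-\lambda_n\Phi y_n)$$

*has finite length. For a constant step, $\operatorname{dist}(0,Mx_n)=o(1/n)$.*

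*Proof.* The mapping in (i) is definable, is $\frac12$-averaged and has a fixed point [4]. Theorem 3.1 applies.

For (ii), $M$ is definable and maximal monotone. Following Monteiro and Svaiter [20], write

$$g_n=(x_n-x_{n+1})/\lambda_n=\Phi y_n+\nu_n,\qquad\nu_n\in N_C(x_{n+1}),$$

and put $\varepsilon_n=\langle\nu_n,x_{n+1}-y_n\rangle\ge0$. Monotonicity gives the second line of (3.8). The projection inequality for $y_n$ gives

$$\begin{aligned}\|x_{n+1}-y_n\|^2+2\lambda_n\varepsilon_n&\le-\|x_{n+1}-y_n\|^2+2\lambda_n\langle\Phi x_n-\Phi y_n,x_{n+1}-y_n\rangle\\&\le\lambda_n^2L^2\|x_n-y_n\|^2.\end{aligned}$$

Hence Theorem 3.2 applies. It also shows that the numbers

$$\operatorname{dist}(0,Mx_{n+1})\le\|g_n\|+L\|x_{n+1}-y_n\|$$

are summable. Cai, Oikonomou and Zheng [9] proved that $\operatorname{dist}(0,Mx_n)$ is nonincreasing for a constant step in $(0,1/L)$. It is therefore $o(1/n)$. □

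The following examples show that the exponents are sharp, and that averagedness and definability cannot be omitted.

**Example 3.1.** (a) Let $\gamma\in(0,1)$ and $Tx=x-\gamma x^{1/\gamma}$ on $[0,1]$. This mapping is $\frac12$-averaged, satisfies (1.5), and is definable in the structure containing $\exp$. It is semialgebraic when $\gamma$ is rational. For $x_0>0$, the increments of $x_n^{1-1/\gamma}$ tend to $1-\gamma$, so

$$x_n\sim((1-\gamma)n)^{-\gamma/(1-\gamma)}.$$

Both exponents in Theorem 3.1(iii) are attained. Letting $\gamma\downarrow0$ shows that no single $s>1$ works for all semialgebraic mappings in Theorem 3.1(ii).

(b) The mapping $Tx=-x/(1+|x|)$ on $\mathbb R$ is semialgebraic and nonexpansive. Its orbit $(-1)^n/(n+1)$ converges but has infinite length.

**Example 3.2.** There is a $\frac12$-averaged mapping of $\mathbb R^2$ with a fixed point and an orbit whose residuals are not $O(n^{-s})$ for any $s>1/2$. In particular, this orbit has infinite length.

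Identify $\mathbb R^2$ with $\mathbb C$. Put $\rho_0=1/300$, $\theta_j=\rho_j^{j+1}$ and $\rho_{j+1}=\theta_j\rho_j/4$. Let $E_j=\{z:\rho_j/2\le|z|\le\rho_j\}$. Define $G0=0$ and

$$Gz=(8\theta_j^2+i\theta_j)z,\qquad z\in E_j.$$

Then $|Gz|\le\sqrt2\,\theta_j|z|$ on $E_j$, and $|Gz-Gw|^2\le q(z,w)$ for $z,w\in E_j$. If $z\in E_j$ and $w$ is $0$ or lies in a later annulus, then $|w|\le\theta_j|z|/2$. Hence

$$q(z,w)\ge6\theta_j^2|z|^2\ge|Gz-Gw|^2.$$

Thus $I-2G$ is nonexpansive. Extend it to the plane by Kirszbraun's theorem, so that $T=I-G$ is $\frac12$-averaged. Its fixed point set is convex, contains $0$ and misses every annulus. It is therefore $\{0\}$, and the orbit $z_n=T^n\rho_0$ tends to $0$.

Suppose that $\rho_{j+1}\le|z|\le\rho_j/2$ and $Gz\ne0$. The inequality $q(z,w)\ge0$ with $w=\rho_jGz/|Gz|$ gives

$$|Gz|\le2\sqrt2\,\theta_j|z|+16\theta_j^2\rho_j\le67\theta_j|z|\le|z|/4.$$

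Consequently the orbit enters each $E_j$ with modulus at least $3\rho_j/4$. Inside $E_j$, each step multiplies the modulus by at least $1-8\theta_j^2$. The orbit thus stays there for at least $n_j=\lfloor\theta_j^{-2}/24\rfloor$ further steps. Since residuals are nonincreasing, $|Gz_{n_j}|\ge\theta_j\rho_j/2$. It follows that $n_j^s|Gz_{n_j}|\to\infty$ for every $s>1/2$.

**Remark 3.1.** The results relate to earlier work as follows.

(a) For definable data in finite dimensions, they improve the residual bounds $o(n^{-1/2})$ of [13] and $O(n^{-1/2})$ of [9] to $o(1/n)$. For example, Corollary 3.2(i) covers Douglas–Rachford splitting for every semidefinite program with a Karush–Kuhn–Tucker point, without strict complementarity or uniqueness. The constants depend on the instance, and the proof gives no explicit values for them.

(b) Selecting an extremal point at each level and using the finite length of the resulting curve is the idea of Kurdyka [17]; see also [7] and, for Step 3 of Theorem 3.1, [12]. Lemmas 2.4 and 2.5 make this idea usable when there is no objective function.

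(c) Length is measured between successive applications of the whole mapping. The intermediate steps of a composition need not be summable, even for two projections in the plane [5].

(d) Corollary 3.1 concerns (1.4) with $\alpha_n=0$, and its limit need not be the point selected in Theorem 1.1. This restriction is in general necessary for summable residuals. In (1.4),

$$x_{n+1}-x_n=-(1-\beta_n)(x_n-Wx_n)+\alpha_n(\rho Vx_n-\mu FWx_n).$$

If $x_n\to x^*$ and $\sum\alpha_n=\infty$, summability of the residuals forces $(\mu F-\rho V)x^*=0$.

## References

[1] H. Attouch, J. Bolte and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods*, Math. Program. **137** (2013), 91–129.

[2] C. Badea and D. Seifert, *Ritt operators and convergence in the method of alternating projections*, J. Approx. Theory **205** (2016), 133–148.

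[3] J.-B. Baillon, P. L. Combettes and R. Cominetti, *There is no variational characterization of the cycles in the method of periodic projections*, J. Funct. Anal. **262** (2012), 400–408.

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[5] H. H. Bauschke and T. T. Tung, *The Güntürk–Thao theorem revisited: polyhedral cones and limiting examples*, arXiv:2601.07002.

[6] A. Böhm and A. Daniilidis, *Ubiquitous algorithms in convex optimization generate self-contracted sequences*, arXiv:2003.04201.

[7] J. Bolte, A. Daniilidis, O. Ley and L. Mazet, *Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity*, Trans. Amer. Math. Soc. **362** (2010), 3319–3363.

[8] J. M. Borwein, G. Li and M. K. Tam, *Convergence rate analysis for averaged fixed point iterations in common fixed point problems*, SIAM J. Optim. **27** (2017), 1–33.

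[9] Y. Cai, A. Oikonomou and W. Zheng, *Finite-time last-iterate convergence for learning in multi-player games*, Adv. Neural Inf. Process. Syst. **35** (2022); see also arXiv:2204.09228.

[10] L. C. Ceng and J. C. Yao, *A relaxed extragradient-like method for a generalized mixed equilibrium problem, a general system of generalized equilibria and a fixed point problem*, Nonlinear Anal. **72** (2010), 1922–1937.

[11] P. L. Combettes and S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005), 117–136.

[12] A. Daniilidis and D. Drusvyatskiy, *Sweeping by a tame process*, Ann. Inst. Fourier **67** (2017), 2201–2223.

[13] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, in: Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, Cham, 2016, 115–163.

[14] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

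[15] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84** (1996), 497–540.

[16] J. U. Jeong, *Nonlinear algorithms for a common solution of a system of variational inequalities, a split equilibrium problem and fixed point problems*, Korean J. Math. **24** (2016), 495–524.

[17] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier **48** (1998), 769–783.

[18] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. **15** (2021), 405–418.

[19] S. Łojasiewicz, *Sur les trajectoires du gradient d'une fonction analytique*, Seminari di Geometria 1982–1983, Università di Bologna, 1984, 115–117.

[20] R. D. C. Monteiro and B. F. Svaiter, *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean*, SIAM J. Optim. **20** (2010), 2755–2787.

[21] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. 39th Int. Conf. Machine Learning, PMLR **162**, 2022.

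[22] S. Reich and R. Zalas, *Polynomial estimates for the method of cyclic projections in Hilbert spaces*, arXiv:2205.13843.

[23] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal. **7** (1999), 323–345.
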